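# Learning LTL Policies from Confounded Datasets in Continuous Spaces: The Optimal Growth Rate of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality guarantees for learning linear temporal logic (LTL) objectives mostly concern finite environments that the agent can explore. We consider continuous states and actions, of total dimension $D$, with an unknown $\alpha$-Hölder transition kernel and offline data affected by hidden confounders. The dataset may grow while the policy runs, and we determine how fast it must grow.

Firstly, for every formula that is not co-safe, $O(t^{1+D/\alpha})$ records by time $t$ are too few: every learner fails with probability one on some unconfounded instance in which the formula can be satisfied almost surely. Secondly, a polylogarithmic factor more suffices for every formula, under confounding of any bounded and unknown strength. If some finite-memory policy satisfies the formula almost surely, our algorithm needs no instrument and no identification of the dynamics. Thirdly, if the dynamics are identified, the same data growth gives convergence to the optimal probability over all policies, however ill-posed the identification is. Finally, we show that this last result cannot hold without causal information, even under arbitrarily weak confounding.

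## 1 Introduction

Reinforcement learning (RL) is attractive in robotics, healthcare and finance because it produces decision policies without a model of the environment. In these domains, however, experiments are often unsafe, so policies must be learnt from *offline datasets*. The decisions in such datasets may depend on *hidden confounders* that were never recorded. Moreover, the intended behaviour is often a *high-level objective*, which is better expressed in LTL than by rewards.

Shao (2026) studies hidden confounders and LTL objectives separately and leaves several problems open. They include guarantees for LTL in continuous state and action spaces, offline RL with LTL objectives, and learning under weaker causal identification assumptions. We address these three together.

For example, suppose that a drone must patrol two sites forever without crashing, and that we have logs of human pilots. The pilots react to gusts of wind that the logs omit, so the logged effect of an action differs from its causal effect. The objective is also unforgiving. If the drone has a fixed positive chance of crashing at each step, then its satisfaction probability is zero. In continuous spaces, a finite dataset cannot in general remove this chance. The drone must therefore keep improving its policy from new logs, and sample efficiency becomes the question of *how fast the dataset must grow*.

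One would expect confounding to make the required growth enormous. Instrumental variable (IV) regression is ill-posed, and its error can decay only logarithmically in the sample size (Chen and Reiss, 2011). Making such errors summable over time would take superpolynomially many records.

We show that confounding does not change the exponent of growth at all. High accuracy is needed only to decide which transitions are nearly impossible, and bounded confounding preserves that information. Causal information is needed only at moments that can be spaced as far apart as we like.

**Main Contributions.**

- We give an algorithm that uses no instrument and whose satisfaction probability tends to one whenever the data cover a finite-memory policy that satisfies the formula almost surely. Beyond an initial dataset, it reads $t^{1+D/\alpha}\operatorname{polylog} t$ records by time $t$ (Theorem 4.6).
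- Given any estimator of the causal dynamics with a known, arbitrarily slow rate, we attain the optimal satisfaction probability in the limit with the same data growth (Theorem 4.10).
- We prove that the exponent $1+D/\alpha$ is optimal for every formula that is not co-safe, even without confounding (Theorem 5.1).
- We prove that arbitrarily weak confounding can conceal the difference between optimal probabilities zero and one (Theorem 5.2).

Complete proofs are provided in Appendix A.

## 2 Literature Review

**LTL learning in finite environments.** Hahn et al. (2019), Bozkurt et al. (2020) and Shao (2026) designed rewards whose optimal policies are optimal for LTL in finite Markov decision processes (MDPs). Le et al. (2024) proved learnability in the limit without prior knowledge of the MDP, and Palasamudram et al. (2026) gave a further asymptotic guarantee for reachability. Sample bounds that hold uniformly over MDPs are impossible (Alur et al., 2022; Yang et al., 2022). Castellano et al. (2023) studied the learning of almost-sure safety, and Akshay et al. (2026) the learning of reachability certificates.

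**LTL in continuous environments.** Lavaei et al. (2020) gave learning guarantees for finite horizons. Kazemi and Soudjani (2020) and Voloshin et al. (2023) related the exact optimum of a surrogate reward to the LTL optimum, assuming a uniform bound on the expected number of accepting visits along failing runs. Majumdar et al. (2024) computed lower bounds on the optimum from a known model. Abate et al. (2026) derived certificates from the value function of a policy that already satisfies the formula. These results do not control the infinite-horizon satisfaction probability of a policy estimated from samples.

**RL with hidden confounders.** Under sensitivity models (Tan, 2006), Kallus and Zhou (2020) and Namkoong et al. (2020) bounded expected rewards, which are then only partially identified. With IVs, Liao et al. (2024) and Shao (2026) obtained guarantees that depend on the strength of the instrument.

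**Techniques.** We use several existing ideas.

- In finite MDPs, almost-sure satisfaction depends only on which transitions are possible (Courcoubetis and Yannakakis, 1995). Majumdar et al. (2024) exploited this for abstractions of continuous systems.
- Our recurrence arguments are of Doeblin type (Doob, 1953).
- Algorithm 1 lifts ranks in the manner of Jurdziński (2000). Its analysis adapts the leave-one-out method of Agarwal et al. (2020).
- Algorithm 3 uses counter-dependent rewards, following Shao (2026), to take summable risks, as in de Alfaro and Henzinger (2000).
- Theorem 5.1 combines the word construction of Yang et al. (2022) with random nested sets like those of Kleinberg et al. (2019). The underlying rate is familiar from estimating densities near their zeros (Patschkowski and Rohde, 2016).

To the best of our knowledge, no previous work proves convergence for all of LTL in the setting below, even without confounding, or determines the data growth that it requires.

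## 3 Problem Formulation

### 3.1 Environment

The MDP has states $S=[0,1]^d$, actions $A=[0,1]^k$ and an unknown transition kernel $P$, where $d,k\ge1$. The initial state $s_0$ and the Borel labelling $L:S\to2^{\mathcal{AP}}$ are known. We write $D=d+k$, use the maximum norm, and denote Lebesgue measure by $\operatorname{vol}$.

For an LTL formula $\varphi$, let $J(\pi)$ be the probability that $L(s_0)L(s_1)\cdots$ satisfies $\varphi$ under policy $\pi$. Let $J^*$ be the supremum of $J$ over all randomised, history-dependent policies. A *finite-memory* policy has finitely many memory states, and draws its action and next memory state given the current state and memory.

**Assumption 3.1 (Regular kernel).** There are a known $\alpha\in(0,1]$ and an unknown $\Lambda<\infty$ such that, for all Borel $B\subseteq S$,
$$P(B\mid s,a)\le\Lambda\operatorname{vol}(B),\qquad |P(B\mid s,a)-P(B\mid \tilde s,\tilde a)|\le\Lambda\|(s,a)-(\tilde s,\tilde a)\|^\alpha .$$

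For example, this holds for $s'=f(s,a)+\xi$ when $f$ is Hölder and $\xi$ is uniform on a box. We assume no minimum transition probability, no safety margin and no communication between states.

### 3.2 Confounded Datasets

The data are i.i.d. records $(s,a,s')$. The pair $(s,a)$ has an unknown law $\nu$, and $s'$ is drawn from a *logged kernel* $P^o(\cdot\mid s,a)$.

**Assumption 3.2 (Bounded confounding).** For some unknown $\Gamma<\infty$, we have $\Gamma^{-1}P\le P^o\le\Gamma P$.

To interpret this, let a hidden variable $\xi$, drawn afresh at each step, affect the next state, and let the logger choose actions with density $b(a\mid s,\xi)$. Conditioning on the logged action reweights $\xi$ by $b(a\mid s,\xi)/b(a\mid s)$. The assumption holds whenever this ratio lies in $[\Gamma^{-1},\Gamma]$. Neither $b$ nor $P^o$ needs to be smooth.

The data *cover* a compact set $\mathcal C\subseteq S\times A$ if, for some $c_0>0$, we have $\nu\ge c_0\operatorname{vol}$ on a neighbourhood of $\mathcal C$ in $S\times A$.

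### 3.3 Learning with a Growing Dataset

**Definition 3.3 (Learner).** A *budget* is a nondecreasing integer sequence $N(t)\ge2$. A *learner* specifies a policy $\pi_n$ for each initial dataset size $n$. The action of $\pi_n$ at time $t$ may depend on its own history, on private randomness, and on the first $\max\{n,N(t)\}$ records.

The policy runs once, without resets, and $J(\pi_n)$ also averages over the data. The goal is $J(\pi_n)\to J^*$. A constant budget is ordinary offline RL. Set
$$\beta=\frac{\alpha}{\alpha+D}.$$
Our algorithms require
$$\sum_{t\ge0}\Big(\frac{\log N(t)}{N(t)}\Big)^{\beta}<\infty, \tag{1}$$
which holds when $N(t)\asymp t^{1+D/\alpha}(\log t)^{3+D/\alpha}$.

## 4 Methodology

We first build a product MDP and define a certificate of almost-sure satisfaction on it. We then learn such certificates from confounded data. Lastly, we combine certificates of increasing accuracy into a single policy.

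### 4.1 Product MDP

Take a deterministic Rabin automaton for $\varphi$ (Baier and Katoen, 2008), with states $Q$ and pairs $(F_i,E_i)$ indexed by a finite set $\mathcal I$ of positive integers. A run is accepted if, for some $i$, it visits $F_i$ infinitely often and $E_i$ finitely often. We obtain a limit-deterministic Büchi automaton by letting the agent commit to a pair.

**Definition 4.1 (Product MDP).** Let $Y=(Q\times(\mathcal I\cup\{0\}))\cup\{\bot\}$. The product has states $X=S\times Y$ and actions $U=A\times(\mathcal I\cup\{0\})$. From $(s,(q,i))$, action $(a,i')$ has the following effect.

1. The state $s'$ is drawn from $P(\cdot\mid s,a)$, and $q$ moves to $q'$ by reading $L(s')$.
2. If $i=0$, the index becomes $i'$. Otherwise it is unchanged.
3. If the new index $i''$ is nonzero and $q'\in E_{i''}$, the second component becomes $\bot$ forever.

The initial state $x_0$ has index $0$ and has read $L(s_0)$. The accepting set is $F=\{(s,(q,i)):i\ne0,\ q\in F_i\}$.

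A run that visits $F$ infinitely often satisfies $\varphi$. We also write $P$ for the product kernel, and $\mu$ for the product of $\operatorname{vol}$ and counting measure on $Y$. Then
$$P(B\mid x,u)\le\Lambda\mu(B). \tag{2}$$

Each record gives an *imagined successor* in $X$ for every choice of $y\in Y$ and $i'$. This is counterfactual imagining (Toro Icarte et al., 2022; Shao, 2026).

### 4.2 Ladders

Fix a target $\Phi$, which will be either $F$ or $X$.

**Definition 4.2 (Ladder).** A *ladder* of height $H\ge1$ is a Borel function $\rho:X\to\{0,\dots,H,\infty\}$ such that every $x$ with $\rho(x)<\infty$ has an action $u$ satisfying
$$P(\rho=\infty\mid x,u)=0\qquad\text{and, if }x\notin\Phi,\qquad P(\rho<\rho(x)\mid x,u)\ge1/H .$$
It is *covered* if these actions can be chosen so that the pairs $(s,a)$ lie in a compact set covered by the data.

The first condition keeps the agent where the rank $\rho$ is finite, and the second moves it towards the target. For $\Phi=X$, only the first condition remains.

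**Lemma 4.3 (Existence of ladders).** *Suppose that a finite-memory policy satisfies $\varphi$ almost surely, and that its state-action pairs lie almost surely in a compact set covered by the data. Then there is a covered ladder for $F$ with $\rho(x_0)<\infty$.*

### 4.3 Learning Ladders from Confounded Data

*Batch* $j\ge1$ consists of records $2^{j-1}+1,\dots,2^j$. Let $\varepsilon_j=(j2^{-j})^\beta$, and let $r_j$ be the largest power of $1/2$ with $r_j^\alpha\le\varepsilon_j$. Both sequences are nonincreasing, and
$$2^{j-1}r_j^D\varepsilon_j\ge2^{-D-1}j,\qquad r_j^{-D}\le2^{D+j}. \tag{3}$$

At *level* $j$, partition $S$ and $A$ into dyadic cubes $c$ and $b$ of side $r_j$. A *cell* is a set $z=c\times\{y\}$, and an *action cell* is a set $v=b\times\{i\}$. Let $\#(c,b)$ count the records of batch $j$ with $(s,a)\in c\times b$. Let $\widehat P(B\mid z,v)$ be the fraction of those records whose imagined successor lies in $B$.

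For an integer $K\ge1$, consider functions $\rho:X\to\{0,\dots,K,\infty\}$ that are constant on cells. Such a function is *valid at $z$* if $\rho(z)=\infty$, or if some action cell $v$ satisfies

- **(V1)** $\#(c,b)\ge2^{j-1}r_j^D/K$;
- **(V2)** $\widehat P(\rho=\infty\mid z,v)\le K\varepsilon_j$;
- **(V3)** $z\subseteq\Phi$ or $\widehat P(\rho<\rho(z)\mid z,v)\ge1/K$.

> **Algorithm 1: $\mathrm{Lift}_j(G',K,\Phi)$**
>
> **Input:** a union $G'$ of level-$j$ cells.
>
> 1. Set $\rho=0$ on $G'$ and $\rho=\infty$ elsewhere.
> 2. While $\rho$ is invalid at some cell, raise its value there by one, where $K+1$ means $\infty$.
>
> **Output:** the set $G=\{\rho<\infty\}$, and the policy $\sigma$ that plays, in each cell of $G$, the centre of an action cell satisfying (V1)–(V3).

The algorithm makes no attempt to remove the confounding. The next two lemmas hold under Assumptions 3.1 and 3.2.

**Lemma 4.4 (Soundness).** *For every $K$ there is a constant $C_K$ with the following property. Let $G'$ be determined by the records preceding batch $j$. With probability at least $1-2^{-j}$, every $x\in G$ satisfies*
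$$P(X\setminus G\mid x,\sigma(x))\le C_K\varepsilon_j,$$
*and every $x\in G\setminus\Phi$ satisfies*
$$P(\rho<\rho(x)\mid x,\sigma(x))\ge\frac1{2\Gamma K}-C_K\varepsilon_j .$$

**Lemma 4.5 (Completeness).** *Let $\rho^*$ be a covered ladder for $\Phi$, and let $Z=\{\rho^*<\infty\}$. There is a $K_1$ such that, for all large $j$, the following holds with probability at least $1-2^{-j}$: for all $K\ge K_1$ and all inputs $G'\supseteq Z$, the output satisfies $G\supseteq Z$.*

Thus a fixed dataset of size $N$ gives a policy that leaves $G$ with probability $O((\log N/N)^\beta)$ per step. A union bound over all possible outputs would lose this rate, so the proof of Lemma 4.4 uses a leave-one-out argument.

### 4.4 Learning without Instruments

At time $t$ the learner uses level
$$j(t)=\lfloor\log_2\max\{n,N(t)\}\rfloor,\qquad j_0=j(0).$$
It ignores records as necessary so that $N(t)\le(t+2)^{2/\beta}$, which preserves (1). By (1) and dominated convergence,
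$$\sum_{t\ge0}\varepsilon_{j(t)}\to0\qquad(n\to\infty). \tag{4}$$
Wherever an algorithm specifies no action, the action is arbitrary.

> **Algorithm 2: LTL learning without instruments**
>
> 1. For each $K\ge1$, set $G^K_{K-1}=X$. For $j\ge K$, compute $(G^K_j,\sigma^K_j)=\mathrm{Lift}_j(G^K_{j-1},K,F)$ when it is needed.
> 2. At time $0$, fix the least $K\le j_0$ with $x_0\in G^K_{j_0}$.
> 3. At time $t$, play $\sigma^K_{j(t)}(x_t)$.

**Theorem 4.6 (Learning without instruments).** *Let $\varphi$ be any LTL formula, and let Assumptions 3.1 and 3.2 and condition (1) hold. Under the hypothesis of Lemma 4.3, Algorithm 2 satisfies $J(\pi_n)\to1$.*

*Proof sketch.* The agent can leave the current set $G_j$, or the set can shrink and exclude the agent. The first risk is summable by (4). The second is summable because the sets are nested, so the measures of the discarded parts telescope. While the agent stays inside, the ranks force infinitely many accepting visits. The full proof is in Appendix A.3. ∎

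The algorithm does not know $\Gamma$, $\Lambda$, $\nu$ or the memory size. The kernel $P$ is in general not identified, and only one successful policy needs to be covered.

### 4.5 Learning with Instruments

When failure cannot be avoided entirely, the agent must compare risks, which requires causal information. We allow records to carry further fields, such as instruments or proxies. Let $\|P-P'\|$ be the supremum over $(s,a)$ of the total variation distance.

**Definition 4.7 (Causal estimator).** A *causal estimator* computes from the first $2^{j-1}$ records a kernel $\widetilde P_j$, continuous in $(s,a)$ in total variation, such that $\mathbb E\|\widetilde P_j-P\|\le e_j$ for a known positive sequence $e_j\downarrow0$.

The sequence may decrease arbitrarily slowly. A standard compactness argument shows that identification is enough.

**Proposition 4.8 (Identification suffices).** *Let records lie in a compact Euclidean set, and let the true model belong to a known family indexed by a compact metric space $\Theta$. Suppose that the record law $\mathcal Q_\theta$ is weakly continuous in $\theta$, and that the kernel $P_\theta$ satisfies Assumption 3.1 and is norm continuous in $\theta$. If $\mathcal Q_\theta=\mathcal Q_{\theta'}$ implies $P_\theta=P_{\theta'}$, then a causal estimator exists.*

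This applies to compact families of additive-noise IV models with a complete instrument (Newey and Powell, 2003), whatever their ill-posedness.

Let $W_{K,\ell}(x)$ be the largest probability, starting from $x$, of at least $K$ visits to $F$ at times $1,\dots,\ell$. Define
$$W_K=\sup_\ell W_{K,\ell},\qquad W=\inf_KW_K,\qquad Z^*=\{W=1\}.$$

**Lemma 4.9 (Structure of the optimum).** *Under Assumption 3.1, these functions are continuous, both limits are uniform, and the following hold.*

1. *$J^*\le W(x_0)$.*
2. *$W(x)=\max_u\int W\,dP(\cdot\mid x,u)$. In particular, the function equal to $0$ on $Z^*$ and $\infty$ elsewhere is a ladder for $X$.*
3. *There are $\eta_\ell\to0$ such that, from every $x$, some policy visits $F$ during times $1,\dots,\ell$ and ends in $Z^*$ with probability at least $W(x)-\eta_\ell$.*

Algorithm 3 spends most of its time waiting near $Z^*$, using only the confounded transitions. Occasionally it makes a *probe*, which is a short plan computed from the causal estimate. Define
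$$\ell_j=\min\{j,\lceil e_j^{-1/2}\rceil\},\qquad \kappa_j=\ell_j(e_j+\varepsilon_j),\qquad R_m=2^{-m}/j_0 .$$
Then $\ell_j\to\infty$ and $\kappa_j\to0$.

> **Algorithm 3: LTL learning with a causal estimator**
>
> **Input:** an integer $K$.
>
> 1. Compute $W_{K,\ell_{j_0}}$ for the kernel $\widetilde P_{j_0}$. Let $G_{j_0-1}$ be the union of the level-$j_0$ cells at whose centres it is at least $1-1/K$.
> 2. For $j\ge j_0$, compute $(G_j,\sigma_j)=\mathrm{Lift}_j(G_{j-1},K,X)$ when it is needed.
> 3. Start a probe at time $0$. A probe starting at time $t$ has level $j=j(t)$ and lasts $\ell_j$ steps. Once it ends, start the next at the first time $t'$ with $\kappa_{j(t')}\le\kappa_j/2$.
> 4. A probe *succeeds* if it visits $F$ and ends in $G_j$. If $m$ earlier probes have succeeded, follow an $\ell_j$-step policy that maximises, under $\widetilde P_j$,
> $$\Pr(\text{end in }G_j)+R_m\Pr(\text{succeed}).$$
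> 5. Between probes, play $\sigma_{j(t)}(x_t)$.

**Theorem 4.10 (Optimality guarantee).** *Let $\varphi$ be any LTL formula, and let Assumptions 3.1 and 3.2 and condition (1) hold. Suppose that the data cover $S\times A$ and that a causal estimator is given. Then there is a $K_0$, depending on the instance and on $\varphi$, such that Algorithm 3 satisfies $J(\pi_n)\to J^*$ for every $K\ge K_0$.*

*Proof sketch.* The first probe approaches $Z^*$ with nearly optimal probability. A later probe accepts a risk only in exchange for the expected reward $R_m\Pr(\text{succeed})$. Each $R_m$ is earned at most once, so the total accepted risk is at most $\sum_mR_m$. Estimation errors are summable because probes are sparse. The full proof is in Appendix A.6. ∎

The rate $e_j$ affects the initial dataset size and the spacing of probes. It does not appear in (1).

## 5 Lower Bounds

A formula is *co-safe* if every word satisfying it has a finite *good prefix*, all of whose extensions satisfy it. Such formulae need no data growth when a causal estimator is given. Indeed, the best probability of completing a good prefix within $\ell$ steps increases to $J^*$, so it suffices to plan once in $\widetilde P_{j_0}$ with horizon $\ell_{j_0}$. For every other formula, condition (1) is necessary up to its logarithm.

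**Theorem 5.1 (Necessary data growth).** *Let $\varphi$ not be co-safe, and suppose that*
$$\sum_{t\ge0}N(t)^{-\beta}=\infty .$$
*For every learner there is an instance satisfying Assumption 3.1, with $P^o=P$ and uniform $\nu$, in which a memoryless policy satisfies $\varphi$ almost surely but $J(\pi_n)=0$ for every $n$.*

In particular, $N(t)=O(t^{1+D/\alpha})$ is insufficient. The hard instances form a compact identified family, so the bound applies to the settings of both Theorem 4.6 and Theorem 4.10.

In finite MDPs, bounded confounding cannot change whether $J^*=1$. In continuous spaces it can, so the hypothesis of Theorem 4.6 cannot be weakened to $J^*=1$.

**Theorem 5.2 (Necessity of causal information).** *Let $\varphi=\mathsf{GF}\,g$ and $\Gamma>1$. There are two instances with $d=k=\alpha=1$, uniform $\nu$, and the same labelling, initial state and record law, such that both satisfy Assumptions 3.1 and 3.2 and have $J^*=1$. For every learner and every $n$, one of them has $J(\pi_n)\le1/2$.*

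## 6 Discussion

We showed that every LTL objective can be learnt from offline data in regular continuous environments, provided that the dataset keeps growing. Unless the formula is co-safe, the critical exponent of growth is $1+D/\alpha$. Bounded confounding and ill-posed identification do not change it.

The results have several limitations. The necessary and sufficient budgets differ by a logarithm. The guarantees are asymptotic in $n$, as one expects from Yang et al. (2022), and the threshold $K_0$ in Theorem 4.10 depends on the instance. Assumption 3.1 excludes deterministic dynamics, and Assumption 3.2 excludes loggers that act deterministically on the confounder. We have not evaluated the algorithms empirically. It would be interesting to replace the grids by general function classes and to allow dependent records.

## Appendix A: Proofs of Main Results

For Borel $f:X\to[0,1]$, write $Pf(x,u)=\int f\,dP(\cdot\mid x,u)$ and $\mathcal Tf(x)=\max_uPf(x,u)$. By Assumption 3.1, $Pf$ is $\alpha$-Hölder in $(s,a)$ with constant $\Lambda$. The maximum is therefore attained by a Borel selector, and $\mathcal Tf$ is Hölder in $s$ with the same constant.

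Call $B$ *thin* if $\Lambda\mu(B)\le1/2$. By (2), each step lands in a thin set with probability at most $1/2$, so almost surely no run stays in it forever. Sets that decrease to $\varnothing$ are eventually thin.

We use Lévy's zero-one law and the conditional Borel–Cantelli lemma. The latter says that adapted events occur infinitely often almost surely on the event that the sum of their conditional probabilities diverges.

Let $\Omega_{i,T}$ be the event that the Rabin run avoids $E_i$ from time $T$ onwards and visits $F_i$ infinitely often. These events increase with $T$, and their union over $i$ and $T$ is the event that $\varphi$ holds.

### A.1 Proof of Lemma 4.3

*Step 1: the policy can commit without loss.* Under the given policy, the state, memory and Rabin state form a time-homogeneous Markov chain $w_t$. This chain satisfies the analogue of (2).

Let $h_i(w)$ be the probability of $\Omega_{i,0}$ when starting from $w$. For $t\ge T$, the value $h_i(w_t)$ is at least the conditional probability of $\Omega_{i,T}$ given the past. By Lévy's law, $h_i(w_t)\to1$ almost surely on $\Omega_{i,T}$.

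The set $\{1-\delta<h_i<1\}$ is thin for small $\delta$, so the chain cannot stay in it forever. Hence, almost surely, $h_i(w_t)=1$ for some $i$ and $t$. Committing to $i$ at the first such time gives a product policy that visits $F$ infinitely often almost surely.

*Step 2: construction of the ladder.* Let $\mathcal C^\times\subseteq X\times U$ be the support of $\sum_t2^{-t-1}\operatorname{Law}(x_t,u_t)$ under this policy, and let $Z$ be its projection onto $X$. Both sets are compact and $x_0\in Z$. The pairs $(s,a)$ occurring in $\mathcal C^\times$ lie in the covered set.

If a Borel set $B$ is almost surely never visited, then $P(B\mid x_t,u_t)=0$ almost surely for each $t$. By continuity, $P(B\mid\cdot)=0$ on all of $\mathcal C^\times$. In particular, this applies to $B=X\setminus Z$.

Define compact sets $Z_0=Z\cap F$ and
$$Z_m=Z_{m-1}\cup\{x:\ P(Z_{m-1}\mid x,u)\ge1/m\text{ for some }(x,u)\in\mathcal C^\times\},$$
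and let $Z_\infty=\bigcup_mZ_m$. If $(x,u)\in\mathcal C^\times$ and $x\notin Z_\infty$, then $P(Z_\infty\mid x,u)=0$. A run that enters $Z\setminus Z_\infty$ therefore almost surely stays there and never visits $F$ again. So this set is almost surely never visited, and $P(Z_\infty\mid\cdot)=1$ on $\mathcal C^\times$.

Choose $H\ge2$ such that $Z_\infty\setminus Z_{H-1}$ is thin. Then $P(Z_{H-1}\mid\cdot)\ge1/2$ on $\mathcal C^\times$, so $Z_H=Z$. The function $\rho(x)=\min\{m:x\in Z_m\}$, with $\min\varnothing=\infty$, is the required ladder. ∎

### A.2 Proofs of Lemmas 4.4 and 4.5

**Monotonicity.** Suppose that $\rho\le\rho'$ and $\rho(z)=\rho'(z)$. Then $\{\rho=\infty\}\subseteq\{\rho'=\infty\}$ and $\{\rho<\rho(z)\}\supseteq\{\rho'<\rho'(z)\}$. Thus
$$\rho'\text{ is valid at }z\ \Longrightarrow\ \rho\text{ is valid at }z. \tag{5}$$
By induction, Algorithm 1 never rises above any everywhere valid function that is infinite outside $G'$. Its output is therefore the least such function.

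**Concentration.** Consider $M$ independent Bernoulli variables with sum $\Sigma$, empirical mean $\hat p$ and average expectation $\bar p$. Markov's inequality applied to $e^{\Sigma}$ and $e^{-\Sigma}$ gives
$$\hat p\le2\bar p+2\tau/M,\qquad \bar p\le2\hat p+2\tau/M$$
with probability at least $1-2e^{-\tau}$.

Condition on the earlier batches and on all pairs $(s,a)$ in batch $j$. Fix $z=c\times\{y\}$ and $v=b\times\{i\}$ with $\#(c,b)>0$. Let $B$ be a set that does not depend on the successors of records with $s\in c$. For any $(x,u)\in z\times v$, each imagined successor counted by $\widehat P(B\mid z,v)$ lies in $B$ with probability between
$$\Gamma^{-1}\big(P(B\mid x,u)-\Lambda\varepsilon_j\big)\quad\text{and}\quad\Gamma\big(P(B\mid x,u)+\Lambda\varepsilon_j\big).$$
Hence, with probability at least $1-2e^{-\tau}$, all $(x,u)\in z\times v$ satisfy
$$\max\big\{P(B\mid x,u)-2\Gamma\widehat P(B\mid z,v),\ \widehat P(B\mid z,v)-2\Gamma P(B\mid x,u)\big\}\le2\Gamma\Big(\Lambda\varepsilon_j+\frac{\tau}{\#(c,b)}\Big). \tag{6}$$

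**Proof of Lemma 4.4.** Fix a state cube $c$ and a pattern $\psi:Y\to\{0,\dots,K,\infty\}$. Run Algorithm 1 with each cell $c\times\{y\}$ frozen at $\psi(y)$, raising values only at other cells. Call the result $\rho^{c,\psi}$. It does not depend on the successors of records with $s\in c$.

We claim that $\rho^{c,\psi}$ equals the actual output $\rho$ whenever $\rho$ has pattern $\psi$ over $c$. The induction after (5) gives $\rho^{c,\psi}\le\rho$. The two functions agree over $c$, so (5) shows that $\rho^{c,\psi}$ is valid there too. It is thus everywhere valid and infinite outside $G'$. Minimality gives $\rho\le\rho^{c,\psi}$, which proves the claim.

Apply (6) to the sets $\{\rho^{c,\psi}=\infty\}$ and $\{\rho^{c,\psi}<\psi(y)\}$, for every $\psi$ and every pair $(z,v)$ satisfying (V1). By (3), there are $O(2^j(K+2)^{|Y|})$ applications. Take $\tau=2j+C'_K$, with $C'_K$ large enough that they all hold with probability at least $1-2^{-j}$.

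By (V1) and (3), we have $\tau/\#(c,b)\le2^{D+1}K\tau\varepsilon_j/j$. The right side of (6) is therefore at most a constant depending on $K$ times $\varepsilon_j$. By the claim, (6) applies to the sets in (V2) and (V3), and the two conclusions follow. ∎

**Proof of Lemma 4.5.** Let $H$ be the height of $\rho^*$, and define $\bar\rho(z)=\min_{x\in z}\rho^*(x)$. For each cell with $\bar\rho(z)<\infty$, choose a minimiser $x$, its ladder action $u$, and the action cell $v$ containing $u$. Since $\bar\rho\le\rho^*$ and $\bar\rho(z)=\rho^*(x)$,
$$P(\bar\rho=\infty\mid x,u)=0,\qquad P(\bar\rho<\bar\rho(z)\mid x,u)\ge1/H\ \text{ unless }z\subseteq\Phi .$$

For large $j$, coverage gives $\nu(c\times b)\ge c_0r_j^D$ for all chosen cubes. By (3), the expected counts are at least a constant times $j/\varepsilon_j$. A Chernoff bound and a union bound give $\#(c,b)\ge c_02^{j-2}r_j^D$ for all of them, with probability at least $1-2^{-j-1}$.

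The two sets displayed above are deterministic. Apply (6) to them with $\tau=2j+C'$, where $C'$ makes the total failure probability at most $2^{-j-1}$. The right side of (6) is then at most $C''\varepsilon_j$, with $C''$ independent of $K$. For large $j$ we obtain
$$\widehat P(\bar\rho=\infty\mid z,v)\le C''\varepsilon_j,\qquad \widehat P(\bar\rho<\bar\rho(z)\mid z,v)\ge\frac1{4\Gamma H}\ \text{ unless }z\subseteq\Phi .$$

So $\bar\rho$ is everywhere valid for all $K\ge K_1:=\max\{2/c_0,\,C'',\,4\Gamma H\}$. It is infinite outside any union of cells $G'\supseteq Z$. The output therefore satisfies $\rho\le\bar\rho$, which gives $G\supseteq Z$. ∎

### A.3 Proof of Theorem 4.6

Take the ladder from Lemma 4.3. By Borel–Cantelli, almost every data sequence has two properties: the conclusion of Lemma 4.5 holds for all large $j$, and, for each $K$, the conclusion of Lemma 4.4 holds for all large $j$. Fix such a sequence.

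For every sufficiently large $K$, induction on $j$ gives $x_0\in G^K_j$ for all $j\ge K$. Let $K$ now be the least integer with this property. The sets are nested, so each smaller integer is permanently ruled out at some finite level. Hence the algorithm selects this $K$ for all large $n$. We drop the superscript, and note that the sets $G_j$ do not depend on $n$.

Call time $t$ *certified* if $x_t\in G_{j(t)}$. Time $0$ is certified. For large $n$, if time $t$ is certified, then time $t+1$ fails to be certified with conditional probability at most
$$C_K\varepsilon_{j(t)}+\Lambda\mu\big(G_{j(t)}\setminus G_{j(t+1)}\big).$$
The probability that some time is not certified is therefore at most
$$C_K\sum_t\varepsilon_{j(t)}+\Lambda\mu\Big(G_{j_0}\setminus\bigcap_jG_j\Big).$$
This tends to zero by (4) and continuity of the finite measure $\mu$.

Since $j(t)=O(\log t)$, the level is constant on infinitely many of the time intervals $[iK,(i+1)K]$. Suppose that such an interval starts at a certified time. Outside $F$, the rank decreases with probability at least $1/(4\Gamma K)$ for large $n$. By (V3), rank zero occurs only in $F$. So the interval contains a visit to $F$ with conditional probability at least $(4\Gamma K)^{-K}$.

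By conditional Borel–Cantelli, almost every run on which all times are certified visits $F$ infinitely often. Thus the satisfaction probability given the data tends to one almost surely. Bounded convergence gives $J(\pi_n)\to1$. ∎

### A.4 Proof of Proposition 4.8

Let $d_1$ be the Wasserstein distance, and define
$$\omega(r)=\sup\{\|P_\theta-P_{\theta'}\|:\ d_1(\mathcal Q_\theta,\mathcal Q_{\theta'})\le r\}.$$
Then $\omega(r)\to0$ as $r\to0$. Otherwise, compactness would give two parameters with equal record laws and different kernels.

Let $\widehat{\mathcal Q}$ be the empirical law of the first $2^{j-1}$ records. From a countable dense subset of $\Theta$, select $\hat\theta$ minimising $d_1(\mathcal Q_{\hat\theta},\widehat{\mathcal Q})$ to within $1/j$. For the true parameter $\theta$,
$$\|P_{\hat\theta}-P_\theta\|\le\omega\big(2d_1(\widehat{\mathcal Q},\mathcal Q_\theta)+1/j\big).$$
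On a compact Euclidean set, $\mathbb E\,d_1(\widehat{\mathcal Q},\mathcal Q_\theta)\to0$ uniformly over all laws. Since $\omega\le1$, the expected error tends to zero uniformly in $\theta$. Any positive decreasing majorant of this error that tends to zero serves as $e_j$. ∎

### A.5 Proof of Lemma 4.9

Dynamic programming gives, for $K\ge1$,
$$W_{K,\ell+1}=\mathcal T\big(1_FW_{K-1,\ell}+1_{X\setminus F}W_{K,\ell}\big), \tag{7}$$
with $W_{0,\ell}=1$ and $W_{K,0}=0$. All these functions share a Hölder modulus, and so do their limits. Both monotone limits are therefore uniform, by Dini's theorem. Interchanging suprema shows that $W_K$ is the supremum probability of at least $K$ visits to $F$ at positive times.

*Part 1.* Fix a policy $\pi$ and a time $T$. Follow $\pi$, and at a time $t\ge T$ commit to the index $i$ that maximises the conditional probability of $\Omega_{i,T}$. The probability of infinitely many visits to $F$ is at least the expectation of that maximum. By Lévy's law, this expectation tends to $\Pr(\bigcup_i\Omega_{i,T})$ as $t\to\infty$. Letting $T\to\infty$ gives $W_K(x_0)\ge J(\pi)$ for every $K$.

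*Part 2.* Taking both limits in (7) gives $W=\mathcal TW$. At $x\in Z^*$, a maximising action has $PW(x,u)=1$, so it keeps the run in $Z^*$ almost surely.

*Part 3.* Let $\gamma_K$ be the supremum, over initial states and policies, of the probability of making $K$ visits to $F$ strictly before entering $Z^*$, counting only positive times. Conditioning at the $K$th visit gives $\gamma_{K+K'}\le\gamma_K\gamma_{K'}$. Conditioning on the first step gives
$$\gamma_{K+1}\le\max_{x,u}P(1_{X\setminus Z^*}W_K)(x,u)\ \longrightarrow\ \max_{x,u}P(1_{X\setminus Z^*}W)(x,u).$$
The last maximum is attained, and its integrand is everywhere less than one. Hence $\gamma_K<1$ for some $K$, and consequently $\gamma_K\to0$.

Let $\Psi_\ell(x)$ be the best probability of the event in Part 3. It is continuous by dynamic programming, and nondecreasing in $\ell$ by Part 2. Take a policy that makes $K+1$ visits with probability at least $W(x)-\delta$. Except with probability $\gamma_K$, the runs that do so enter $Z^*$ after their first visit. Switch at that entry to actions that remain in $Z^*$. This gives
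$$\lim_\ell\Psi_\ell(x)\ge W(x)-\delta-\gamma_K .$$
As $\delta$ and $K$ are arbitrary, $(W-\Psi_\ell)_+$ decreases pointwise to zero. Dini's theorem makes the convergence uniform. ∎

### A.6 Proof of Theorem 4.10

*Step 1: the sets $G_j$.* The sets $\{W_K\ge1-2/K\}\setminus Z^*$ decrease to $\varnothing$. Choose $K_0$ so that they are thin for $K\ge K_0$, and so that $K_0\ge K_1$ for the ladder in Lemma 4.9(2). Fix $K\ge K_0$ and write $C=C_K$.

Let $\Delta_j=\ell_j\|\widetilde P_j-P\|$. By stepwise coupling, the probability of any $\ell_j$-step event under any policy differs by at most $\Delta_j$ between the two kernels. Also $\mathbb E\Delta_j\le\kappa_j\to0$.

By Lemma 4.9, with probability tending to one, the value computed at each cell centre in line 1 is within $1/K$ of $W_K$ throughout that cell. In that case,
$$Z^*\subseteq G_{j_0-1}\subseteq\{W_K\ge1-2/K\}.$$
The set $G_{j_0-1}$ uses only records preceding batch $j_0$. Lemmas 4.4 and 4.5 now show that, with probability tending to one, the following hold for all $j\ge j_0$:
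$$Z^*\subseteq G_j,\qquad G_j\setminus Z^*\text{ is thin},\qquad P(X\setminus G_j\mid x,\sigma_j(x))\le C\varepsilon_j\ \text{ on }G_j. \tag{8}$$

Fix data satisfying (8). Let $g_j=\sup_{G_j}(1-W)$, taken to be zero if $G_j$ is empty. For $x\in G_j$, Lemma 4.9(2) gives
$$1-W(x)\le P(1-W)(x,\sigma_j(x))\le C\varepsilon_j+g_j/2 .$$
Therefore
$$W\ge1-2C\varepsilon_j\ \text{ on }G_j,\qquad \mu(G_{j_0}\setminus Z^*)\le\mu\{1-2C\varepsilon_{j_0}\le W<1\}\to0. \tag{9}$$

*Step 2: a single probe.* Consider a probe of level $j$ that starts at $x$ with reward $R\le1$. Let $p$ and $q$ be its true conditional probabilities of ending in $G_j$ and of succeeding. Its policy maximises $p+Rq$ to within $4\Delta_j$.

Comparison with the policy of Lemma 4.9(3) gives
$$p+Rq\ge(1+R)\big(W(x)-\eta_{\ell_j}\big)_+-4\Delta_j. \tag{10}$$
If $x\in G_j$, comparison with playing $\sigma_j$ throughout gives
$$1-p\le C\ell_j\varepsilon_j+4\Delta_j+Rq. \tag{11}$$
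If $x\in G_j$, then (9), (10) and $p\le1$ also give
$$q\ge1-\big(4C\varepsilon_j+2\eta_{\ell_j}+4\Delta_j\big)/R. \tag{12}$$

*Step 3: the total risk.* The probe times are deterministic. Let $\mathcal J$ be the set of probe levels. By line 3 of the algorithm, $\sum_{j\in\mathcal J}\kappa_j\le2\kappa_{j_0}$.

A *checkpoint* is a positive time that is not strictly inside a probe. It is *certified* if $x_t\in G_{j(t)}$. A move from time $t$ to the next checkpoint $t'$ fails in one of two ways: it ends outside $G_{j(t)}$, or it ends in $G_{j(t)}\setminus G_{j(t')}$.

By (2), the probabilities of the second kind of failure sum to at most $\Lambda\mu(G_{j_0}\setminus Z^*)$. For the first kind, use (10) for the first probe, (11) for later probes and (8) for single steps. The expected sum of the terms $Rq$ is the expected total reward from successful probes, which is at most $\sum_mR_m=2/j_0$.

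The probability that some checkpoint is not certified is thus at most
$$1-W(x_0)+\eta_{\ell_{j_0}}+\frac2{j_0}+\Lambda\mu(G_{j_0}\setminus Z^*)+C\sum_t\varepsilon_{j(t)}+\sum_{j\in\mathcal J}\big(C\ell_j\varepsilon_j+4\Delta_j\big).$$
The last sum has expectation at most $2(C+4)\kappa_{j_0}$. Averaging over the data and using (4) and (9), all checkpoints are certified and (8) holds with probability at least $W(x_0)-o(1)$.

*Step 4: infinitely many successes.* Since $\sum_{j\in\mathcal J}\mathbb E\Delta_j<\infty$, we have $\Delta_j\to0$ along $\mathcal J$ almost surely. Consider the event that (8) holds, all checkpoints are certified, and only finitely many probes succeed. On this event $R$ is eventually a positive constant, so $q\to1$ by (12). By conditional Borel–Cantelli, the event has probability zero.

Hence $\liminf_nJ(\pi_n)\ge W(x_0)\ge J^*$. Given the data, $\pi_n$ is an ordinary policy, so also $J(\pi_n)\le J^*$. ∎

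### A.7 Proof of Theorem 5.1

*Step 1: an environment for $\varphi$.* The satisfying words with no good prefix form a nonempty $\omega$-regular language, which therefore contains a word $w_1w_2^\omega$. By unrolling, we may assume that the Rabin automaton is in the same state after $w_1$ and after $w_1w_2$. Some word $w_3w_4^\omega$ is rejected from that state. Thus, with all four words nonempty,
$$w_1w_2^\omega\models\varphi,\qquad w_1w_2^{\,i}w_3w_4^\omega\not\models\varphi\quad\text{for all }i\ge0 .$$

Assign to each position in $w_1w_2w_3w_4$ a slab $I\times[0,1]^{d-1}$, labelled with the letter at that position. The intervals $I$ are disjoint, closed and of positive length. Place $s_0$ in the first slab.

From a slab, the next state is uniform on the slab of the next position, and $w_4$ repeats cyclically. The exception is the last slab $S_*$ of $w_2$. From there the run *exits* to the start of $w_3$ with probability $\lambda(s,a)$, and otherwise returns to the start of $w_2$. A run satisfies $\varphi$ exactly when it never exits.

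Extend the kernel to all of $S$ by a fixed Lipschitz partition of unity. If $\lambda$ is $\alpha$-Hölder on $S\times A$, then Assumption 3.1 holds. Take $\nu$ uniform and $P^o=P$.

*Step 2: a random exit probability.* Let $h_j=4^{-j}$, and partition $S$ into cubes of side $h_j$. To each such cube $c$ we assign a closed action cube $b(c)$ of the same side, starting with $b(S)=A$. For each child $c'$ of $c$, an independent fair coin selects $b(c')$ as the lowest or the highest corner subcube of $b(c)$. Set
$$\mathcal N_j=\bigcup_{c\text{ of side }h_j}c\times b(c),\qquad \lambda=\sup_{j\ge1}\ \min\{h_j,\operatorname{dist}(\cdot,\mathcal N_j)\}^\alpha .$$

The function $\lambda$ takes values in $[0,1)$ and is $\alpha$-Hölder with constant one. It depends continuously on the coin sequence in the supremum norm, so the family of instances is compact.

For each $s$, the nested action cubes assigned to the cubes containing $s$ meet in a single point $a^*(s)$, and $\lambda(s,a^*(s))=0$. The Borel memoryless policy $a^*$ therefore satisfies $\varphi$ almost surely.

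*Step 3: a single decision.* We claim that there is a constant $C$ with the following property. For every $\delta\in(0,1)$ there is a $\zeta>0$ such that, for every $N$,
$$\Pr\big(\lambda(s,\hat a)<\zeta N^{-\beta}\big)\le C\delta. \tag{13}$$
Here $s$ is an independent uniform point of $S_*$, and $\hat a$ is any function of $s$, $N$ records and independent randomness. The probability includes the coins.

Let $j$ be the least integer with $3^DNh_j^{\alpha+D}\le\delta$, and choose $m$ with $2^{-m}\le\delta$. Condition on $s$, and let $c$ be the cube of side $h_j$ that contains it.

Resample the coins of all strict descendants of $c$. This changes $\lambda$ by at most $h_j^\alpha$, and only within distance $h_j$ of $c\times b(c)$. The law of one record changes by at most $3^Dh_j^{\alpha+D}$ in total variation. At a cost of $\delta$ in probability, we may therefore generate the $N$ records from the resampled instance. Then $\hat a$ and $b(c)$ are jointly independent of the original descendant coins.

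Let $c'$ be the cube of side $h_{j+m}$ that contains $s$. Given $b(c)$, the cube $b(c')$ is uniform over $2^m$ cubes at pairwise distance at least $2h_{j+m}$. Consequently,
$$\Pr\big(\operatorname{dist}(\hat a,b(c'))<h_{j+m}\big)\le2^{-m}+\delta\le2\delta .$$
Moreover, $s$ is within $\delta h_{j+m}$ of the boundary of $c'$ with probability at most $2d\delta/\operatorname{vol}(S_*)$. If neither event occurs, then $\operatorname{dist}((s,\hat a),\mathcal N_{j+m})\ge\delta h_{j+m}$. By the minimality of $j$,
$$\lambda(s,\hat a)\ge(\delta h_{j+m})^\alpha\ge(\delta4^{-m-1})^\alpha(\delta3^{-D})^\beta N^{-\beta}.$$
This proves (13).

*Step 4: the whole run.* Fix $n$. Generate an auxiliary run that never exits, whose states after $s_0$ are independent and uniform on the appropriate slabs. Let the learner choose actions along it. These states are independent of the coins and the data, so (13) applies at every time $t$ in the arithmetic progression $\mathcal P$ of visits to $S_*$.

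Write $\lambda_t=\lambda(s_t,a_t)$. The actual run can be coupled with the auxiliary run until it exits. The average of $J(\pi_n)$ over the coins is therefore
$$\mathbb E\prod_{t\in\mathcal P}(1-\lambda_t).$$

Let $v_t=\max\{n,N(t)\}^{-\beta}$. Since $N$ is nondecreasing, $\sum_{t\in\mathcal P}v_t=\infty$. Define
$$V_T=\frac{\sum_{t\in\mathcal P,\,t\le T}v_t\,1\{\lambda_t<\zeta v_t\}}{\sum_{t\in\mathcal P,\,t\le T}v_t}.$$
By (13), $\mathbb EV_T\le C\delta$. On the event $\sum_t\lambda_t<\infty$, we have $V_T\to1$. By Fatou's lemma, this event has probability at most $C\delta$. As $\delta$ is arbitrary, it has probability zero.

The product thus vanishes almost surely. Taking a countable intersection over $n$, almost every coin sequence gives an instance with $J(\pi_n)=0$ for all $n$. ∎

### A.8 Proof of Theorem 5.2

*Step 1: a component.* For $\theta\in\{1/\Gamma,1\}$, consider a hub, a goal labelled $g$, an absorbing node $z_0$, and nodes $z_1,z_2,\dots$. The transitions are as follows.

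- From $z_i$ with $i\ge1$, move to $z_{i-1}$ with probability $\theta2^{-i}$, and otherwise to the hub.
- From the goal, move to the hub.
- At the hub, action $2^{-m}$ with $m\ge1$ leads to $z_m$ with probability $2^{-m-1}$, to the goal with probability $p_m=\prod_{i=1}^{m+1}2^{-i}$, and otherwise back to the hub.
- The hub kernel is linear in the action between these points and constant on $[1/2,1]$. Action $0$ stays at the hub.

An excursion from the hub with action $2^{-m}$ reaches the goal with probability $p_m$, and reaches $z_0$ with probability $\theta^mp_m$.

If $\theta=1$, these two probabilities agree for every action. Every policy then reaches the goal before $z_0$ with probability at most $1/2$, so the component has optimal satisfaction probability zero.

If $\theta<1$, repeating action $2^{-m}$ reaches the goal first with probability $1/(1+\theta^m)$. Start with $m=m_0$ and increase $m$ after each visit to the goal. This fails with probability at most $\sum_{m\ge m_0}\theta^m$, so the optimal satisfaction probability is one.

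*Step 2: two instances.* From an initial node, action $a$ leads to the hub of a left component with probability $a$, and to the hub of a right component otherwise. The two instances have parameters $(1/\Gamma,1)$ and $(1,1/\Gamma)$, so both have $J^*=1$.

In both instances, let $\nu$ be uniform and let the logged kernel have parameters $(1,1)$. The ratios of true to logged probabilities lie between $1/\Gamma$ and $2-1/\Gamma\le\Gamma$, so Assumption 3.2 holds.

The records have the same law in the two instances, and hence so does the first action $a_0$. The two satisfaction probabilities are at most $\mathbb Ea_0$ and $1-\mathbb Ea_0$, respectively. One of these is at most $1/2$.

*Step 3: embedding in $[0,1]$.* Represent nodes by disjoint closed intervals, where moving to a node means drawing uniformly from its interval. Give $z_i$ length proportional to $2^{-i}$, with adjacent gaps of the same order. At the accumulation point of each chain, move to its hub. Interpolate the kernels linearly across all gaps, which preserves the bounds on the ratios.

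For $i\ge1$, the probability of entering $z_i$ is at most $2^{-i-1}$, so the transition densities are bounded. The kernels at $z_i$ and $z_{i+1}$ differ by $O(2^{-i})$ in total variation, as do the hub kernels at actions $2^{-i}$ and $2^{-i-1}$. Hence Assumption 3.1 holds with $\alpha=1$.

*Step 4: an explicit confounder.* Insert spacer points with a fixed kernel in the gaps next to the hubs and the initial node, so that no state has a kernel depending on both $a$ and $\theta$. Where the kernel does not depend on $\theta$, log uniform actions.

At any other state, let $\xi$ be uniform on $[0,1)$, and let $s'(\xi,a)$ be the quantile of $P(\cdot\mid s)$ at $\xi+a \bmod 1$. Let the logger choose $a$ with density $(dP^o/dP)(s'(\xi,a))$. This density integrates to one over $a$ for each $\xi$, and over $\xi$ for each $a$. The logged actions are therefore uniform, and the logged kernel is exactly $P^o$. ∎
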